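# AVERAGE SENSITIVITY OF GREEDY AND OPTIMAL DECISION TREES ON SAMPLED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hara and Yoshida made decision tree learning stable by randomizing the choice of splits. We ask how unstable the original, unrandomized algorithms are when the training data is an independent sample from an arbitrary distribution. For $n$ points, depth $B$, and decision rules of VC dimension $V$, we determine the worst case up to constant factors. Deleting a random point changes the greedy tree with probability $\Theta(2^B\sqrt{V/n})$, so greedy splitting is guaranteed to be stable down to depth $\frac12\log_2(n/V)-O(1)$ and no further. For the optimal tree, the probability is only $\Theta(2^{B/2}\sqrt{V/n})$. The comparison reverses when we count changed nodes: the average sensitivity is $\Theta(B2^B\sqrt{V/n})$ for the greedy tree and $\Theta(2^{3B/2}\sqrt{V/n})$ for the optimal tree.

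## 1 INTRODUCTION

People read decision trees as well as predict with them. It therefore matters whether the same tree would have been learned from slightly different data. Hara & Yoshida (2023) measured this by *average sensitivity*, the expected number of nodes that change when a random training point is deleted. They proposed randomized versions of two algorithms: the greedy algorithm, which takes the most accurate split at each node, and the exact algorithm, which returns the most accurate tree. For a rule set $\Omega$ and an accuracy tolerance $\epsilon$, both versions have average sensitivity $O(B2^B\log|\Omega|/(\epsilon n))$ on every input.

This bound says nothing at $\epsilon=0$, and a training set with a tie at the root can indeed make the unrandomized algorithms very sensitive. However, training data is usually sampled, and sampling supplies randomness of its own. How much stability does sampling alone provide, and which of the two algorithms benefits more?

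In this study, we answer both questions. Table 1 summarizes the results.

Table 1: Worst-case values over distributions and over rule sets of VC dimension at most $V$, for $V\ge C$ and $n\ge C4^BV$, where $C$ is a universal constant.

| | probability that the tree changes | average sensitivity |
|---|---|---|
| greedy tree | $\Theta(2^{B}\sqrt{V/n})$ | $\Theta(B2^{B}\sqrt{V/n})$ |
| optimal tree | $\Theta(2^{B/2}\sqrt{V/n})$ | $\Theta(2^{3B/2}\sqrt{V/n})$ |

The upper bounds for the optimal tree, like that for a single split, follow from a classical leave-one-out argument. Our contributions are the upper bounds for the greedy tree and all four lower bounds. They have three implications.

First, since $V\le\log_2|\Omega|$, the plain greedy algorithm satisfies the Hara–Yoshida bound with $\epsilon=\sqrt{\log|\Omega|/n}$, in expectation over the sample. No margin or smoothness assumption is needed.

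Second, reusing the data at successive levels can double the probability of a change at every level, and doubling is the worst that can happen. Trees of depth $B$ generalize once $n\gg2^BV$, but the greedy tree may need $n\gg4^BV$ points to survive one deletion.

Third, exact optimization can make the structure exponentially less stable. The optimal tree changes rarely, but on some distributions a change at a leaf replaces the root.

## 2 RELATED WORK

**Stability of Decision Trees** The instability of trees has long been observed (Breiman, 1996; Li & Belford, 2002). Bertsimas & Digalakis (2023) study it empirically with a different tree distance, and describe optimal trees as more stable than heuristic ones. Table 1 shows that, in the worst case, this depends on what is measured. Arsov et al. (2019) study the stability of the loss through the leaf that contains the deleted point, whereas we track changes in the splits.

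**Average Sensitivity** The notion is due to Varma & Yoshida (2021). We take the tree distance and the greedy algorithm from Hara & Yoshida (2023). Their guarantees concern randomized algorithms on every input, and ours concern deterministic algorithms on sampled inputs.

**Stability of Empirical Risk Minimization** Adding a point can only improve the prediction of an empirical risk minimizer on that point, and uniform convergence bounds the expected improvement. This idea appears in Kearns & Ron (1999) and Mukherjee et al. (2006), and Lemma A.1 and Theorem 5.1 are versions of it. Kutin & Niyogi (2002), Caponnetto & Rakhlin (2006), and Rubinstein & Simma (2012) study stability in the presence of several risk minimizers. These results concern one minimization over a fixed class. They do not cover the greedy tree, in which the same data both defines and solves each subproblem, as in adaptive data analysis (Dwork et al., 2015).

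## 3 PRELIMINARIES

### 3.1 DECISION TREE

Labels are binary. Let $\Omega$ be a fixed finite set of two-valued *decision rules* on a space $\mathcal X$, with VC dimension at most $V\ge1$. A *decision tree* is a rooted binary tree with a rule at each internal node and a label at each leaf. The root has depth $0$. A *stump* is a tree of depth one.

For $z=(x,y)$, let $c(\phi,z)=1[\phi(x)=y]$. The *score* of $\phi$ on training data $\mathcal L=(z_1,\dots,z_n)$ is $s(\phi,\mathcal L)=\sum_i c(\phi,z_i)$.

A node is *common* to two trees if they carry the same rule or label at its position and at all its ancestors. The distance $d_{\mathrm{DT}}(\phi,\phi')$ is the total number of nodes of $\phi$ and $\phi'$ that are not common.

We study the following algorithms for a depth bound $B\ge1$.

- **GREEDY.** If the current node has depth $B$ or holds at most one point, make it a leaf with a majority label. Otherwise, split it by the rule of a stump with the highest score on its data, and recurse.
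- **OPTIMAL.** Return a tree of depth at most $B$ with the highest score.

Ties are broken by fixed orders: on rules and labels for GREEDY, and on trees for OPTIMAL. The orders used by GREEDY may depend on the position of the node. Drawing the orders from a fixed random seed gives uniformly random tie-breaking.

### 3.2 AVERAGE SENSITIVITY

The points of $\mathcal L$ are drawn independently from a distribution $P$. Let $\mathcal L^{(i)}$ be $\mathcal L$ without $z_i$. For an algorithm $A$, define

$$\mathrm{sens}(A)=\mathbf E\,\frac1n\sum_{i=1}^n d_{\mathrm{DT}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big),\qquad \mathrm{chg}(A)=\mathbf E\,\frac1n\sum_{i=1}^n 1\big[A(\mathcal L)\ne A(\mathcal L^{(i)})\big].$$

For a randomized algorithm, $\mathrm{sens}$ uses the earth mover's distance $d_{\mathrm{EM}}$ induced by $d_{\mathrm{DT}}$. We write $\mathrm{acc}(\phi)=\mathbf E_{z\sim P}\,c(\phi,z)$ and

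$$\rho=\sqrt{V/n}.$$

The symbols $O$, $\gtrsim$, and $\asymp$ hide universal constants, and $C$ denotes a sufficiently large universal constant. For strings, $u\preceq v$ means that $u$ is a prefix of $v$.

## 4 GREEDY DECISION TREES

In this section, we show that GREEDY is stable on every distribution, and that our bounds cannot be improved.

**Theorem 4.1.** *Let $n\ge4V$. For every $P$ and $0\le d\le B$, deleting a random point changes the output of GREEDY at some node of depth at most $d$ with probability $O(2^d\rho)$. Moreover,*

$$\mathrm{chg}(\mathrm{GREEDY})=O\big(\min\{1,2^B\rho\}\big),\qquad \mathrm{sens}(\mathrm{GREEDY})=O\big(2^B\rho\,\min\{B,\log(1/\rho)\}\big).$$

**Theorem 4.2.** *Let $V\ge10$ and $n\ge C(V+B2^B)$. There exist $\Omega$ of VC dimension at most $V$ and $P$ such that, for all tie-breaking orders,*

$$\mathrm{chg}(\mathrm{GREEDY})\gtrsim\min\{1,2^B\rho\},\qquad \mathrm{sens}(\mathrm{GREEDY})\gtrsim2^B\rho\,\min\{B,\log(1/\rho)\}.$$

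The idea of Theorem 4.1 is as follows. If adding a point first changes the tree at depth $d$, then the new stump there is right on that point and the old one is wrong. Such changes widen the gap between training and test accuracy, which is small. Hence they can be frequent only if changes at smaller depths cancel them, and each of those cancels at most one. This gives the factor two per level. One difficulty is that an earlier change can also move the test accuracy itself. We remove this effect by normalizing by the training score, which never decreases with depth.

To see why doubling occurs, consider a group of points with fair random labels whose label sum is $Z$. Suppose that the best split at the root depends on whether $Z>0$. If $Z>0$, the next split may depend on whether $Z>8$, the one after that on whether $Z>4$ or $Z>12$, and so on. The tree performs a binary search on the sampling noise. After $d$ levels, there are $2^d-1$ boundaries in a range of width about $\sqrt n$, and a deletion moves $Z$ by one.

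We note that Hara & Yoshida (2023, Section 7.2) observed that randomization had little effect on sensitivity until $\epsilon\approx0.1$. Their bound crosses ours at $\epsilon\asymp\sqrt{\ln|\Omega|/n}$, which equals $0.14$ and $0.13$ on their two datasets. This agreement is only suggestive, because both bounds hide constants.

## 5 OPTIMAL DECISION TREES

OPTIMAL solves a single maximization problem, so no doubling occurs.

**Theorem 5.1.** *For every $P$, $\mathrm{chg}(\mathrm{OPTIMAL})=O(2^{B/2}\rho)$ and $\mathrm{sens}(\mathrm{OPTIMAL})=O(2^{3B/2}\rho)$.*

The second bound charges the entire tree for every change. One might expect most changes to stay near the leaves, but the bound is tight.

**Theorem 5.2.** *Let $V\ge C$ and $n\ge C2^B(B+V)$. There exist $\Omega$ of VC dimension at most $V$, a distribution $P$, and a tie-breaking order such that*

$$\mathrm{chg}(\mathrm{OPTIMAL})\gtrsim2^{B/2}\rho,\qquad \mathrm{sens}(\mathrm{OPTIMAL})\gtrsim2^{3B/2}\rho.$$

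*If also $n\ge C(2^BV)^3$, then $\mathrm{sens}(A)\gtrsim2^{3B/2}\rho$ for every algorithm $A$, possibly randomized, that always returns an optimal tree of depth at most $B$.*

In the construction, optimality forces the rule at each node to record the parities of the predictions made in its two subtrees. Flipping one prediction then changes every rule above it.

For example, take $V\ge B$ and $n\asymp2^BV$. On this distribution, one deletion replaces the root of the optimal tree with constant probability. By Theorem 4.1, it changes only $O(B2^{B/2})$ nodes of the greedy tree in expectation.

Both constructions have $\log|\Omega|=O(B+V)$, and each rule can be regarded as a binary feature. Hence, when $\log|\Omega|\ge CB$, the bounds are also tight for trees over binary features, with $\log|\Omega|$ in place of $V$.

## 6 CONCLUSION

We determined the worst-case stability of greedy and optimal decision trees on sampled data. In the worst case, the optimal tree changes less often and the greedy tree changes fewer nodes. Our hard distributions depend on $n$ and use specially designed rules, so better bounds may hold for thresholds in a fixed dimension. Our greedy algorithm splits by accuracy, as in Hara & Yoshida (2023). The dependence on depth for the Gini and entropy criteria, for which Lemma A.1 fails, remains open.

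## REFERENCES

N. Arsov, M. Pavlovski, and L. Kocarev. Stability of decision trees and logistic regression. arXiv:1903.00816, 2019.

D. Bertsimas and V. Digalakis Jr. Improving stability in decision tree models. arXiv:2305.17299, 2023.

L. Breiman. Heuristics of instability and stabilization in model selection. *Annals of Statistics*, 1996.

A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR*, 2006.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

S. Hara and Y. Yoshida. Average sensitivity of decision tree learning. *ICLR*, 2023.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.

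R.-H. Li and G. Belford. Instability of decision tree classification algorithms. *KDD*, 2002.

S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics*, 2006.

B. Rubinstein and A. Simma. On the stability of empirical risk minimization in the presence of multiple risk minimizers. *IEEE Transactions on Information Theory*, 2012.

N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A UPPER BOUNDS

In this section, we prove Theorems 5.1 and 4.1. Both algorithms ignore the order of the data, so it suffices to delete $z=z_n$. Let $\mathcal L'=\mathcal L^{(n)}$.

### A.1 ANALYSIS OF OPTIMAL

**Lemma A.1.** *Let $g$ and $g'$ be the first maximizers of the score in an ordered finite set of classifiers, on data $\mathcal M+z$ and $\mathcal M$, respectively. Then $s(g,\mathcal M+z)\le s(g',\mathcal M)+1$. If $g\ne g'$, then $c(g,z)=1$ and $c(g',z)=0$.*

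*Proof.* The first claim follows from $s(g,\mathcal M)\le s(g',\mathcal M)$. Suppose that $c(g,z)\le c(g',z)$. Then

$$0\le s(g,\mathcal M+z)-s(g',\mathcal M+z)\le s(g,\mathcal M)-s(g',\mathcal M)\le0.$$

Both classifiers are thus maximizers on both datasets, so $g=g'$. □

**Lemma A.2.** *For $n\ge2$, we have*

$$\mathbf E\max_{\phi}\Big|\frac{s(\phi,\mathcal L')+1}{n}-\mathrm{acc}(\phi)\Big|=O(2^{d/2}\rho),$$

*where $\phi$ ranges over trees of depth at most $d$.*

*Proof.* By padding, we may assume that the trees are complete. Fix $m=8\cdot2^dV$ points. Given how the first $j$ levels route them, the possible routings at depth $j$ form a class of VC dimension at most $2^jV$. By Sauer's lemma, the base-two logarithm of the number of labelings is at most

$$2^d+\sum_{j<d}2^jV\log_2(8e\,2^{d-j})\le2^dV\,(3+\log_28e)<m.$$

The trees therefore have VC dimension less than $m$. For a class of VC dimension $m$, the expected uniform deviation on $n-1$ samples is $O(\sqrt{m/n})$ (Vershynin, 2018, Theorem 8.3.23). Replacing $s/(n-1)$ by $(s+1)/n$ costs at most $1/n$. □

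*Proof of Theorem 5.1.* Let $\phi$ and $\phi'$ be the outputs on $\mathcal L$ and $\mathcal L'$. By Lemma A.1, $1[\phi\ne\phi']=c(\phi,z)-c(\phi',z)$. By symmetry and Lemmas A.1 and A.2,

$$\Pr[\phi\ne\phi']=\mathbf E\Big[\frac{s(\phi,\mathcal L)}n-\mathrm{acc}(\phi')\Big]\le\mathbf E\Big[\frac{s(\phi',\mathcal L')+1}n-\mathrm{acc}(\phi')\Big]=O(2^{B/2}\rho).$$

The second claim follows because $d_{\mathrm{DT}}\le2^{B+2}$. □

### A.2 ANALYSIS OF GREEDY

Let $\psi$ and $\psi'$ be the complete trees of depth $B$ that GREEDY builds on $\mathcal L$ and $\mathcal L'$ if it does not stop at small nodes. Let $E_d$ be the event that they differ at a node of depth at most $d$, with $E_{-1}=\emptyset$.

**Lemma A.3.** *For $0\le d\le B$, we have $\Pr[E_d]=O(2^d\rho)$.*

*Proof.* Order the stumps lexicographically, by rule first. The first best stump at a node then has the rule that GREEDY selects. For $d<B$, let $h_d$ be the classifier that follows $\psi$ to depth $d$ and applies the first best stump there. Let $h_B=\psi$. Define $h'_d$ from $\psi'$ and $\mathcal L'$ in the same way. Put

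$$s_d=s(h_d,\mathcal L),\qquad s'_d=s(h'_d,\mathcal L'),\qquad \lambda_d=\frac n{s'_d+1}.$$

A best stump or label scores at least as much as any constant label. Hence $s_d\ge n/2$ and $(n-1)/2\le s'_0\le\dots\le s'_B\le n-1$. It follows that $2\ge\lambda_0\ge\dots\ge\lambda_B\ge1$.

Define

$$X_d=\frac n{s_d}\,c(h_d,z)-\lambda_d\,c(h'_d,z).$$

We claim that

$$X_d\ge\lambda_d\big(1[E_d]-2\cdot1[E_{d-1}]\big).\tag{1}$$

If $E_{d-1}$ holds, the right-hand side is $-\lambda_d$, and (1) is clear. Otherwise, the two trees have the same cells at depth $d$, and only the cell containing $z$ receives different data. There are two cases.

- The same stump (or label, if $d=B$) is chosen in that cell. Then $h_d=h'_d$ and $E_d$ fails. Since $s_d=s'_d+c(h_d,z)$, we have $X_d=0$.
- The choices differ. Lemma A.1 gives $c(h_d,z)=1$, $c(h'_d,z)=0$, and $s_d\le s'_d+1$. Thus $X_d\ge\lambda_d$.

This proves (1).

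Next we bound $\mathbf EX_d$. Since $\sum_ic(h_d,z_i)=s_d$, symmetry shows that the first term of $X_d$ has expectation exactly $1$. Since $z$ is independent of $\mathcal L'$, Lemma A.2 gives

$$\mathbf EX_d=1-\mathbf E[\lambda_d\,\mathrm{acc}(h'_d)]=\mathbf E\Big[\lambda_d\Big(\frac{s'_d+1}n-\mathrm{acc}(h'_d)\Big)\Big]=O(2^{d/2}\rho).$$

Let $Q_d=\mathbf E[\lambda_d1[E_d]]$ and $Q_{-1}=0$. By (1) and $\lambda_d\le\lambda_{d-1}$,

$$Q_d\le2Q_{d-1}+O(2^{d/2}\rho).$$

Therefore $\Pr[E_d]\le Q_d\le\sum_{j\le d}2^{d-j}\,O(2^{j/2}\rho)=O(2^d\rho)$. □

*Proof of Theorem 4.1.* The actual outputs are obtained from $\psi$ and $\psi'$ by cutting at nodes with at most one point. Suppose that they differ at depth at most $d$ although $E_d$ fails. Then the depth-$d$ node of $\psi$ containing $z$ holds at most two points of $\mathcal L$. At most $2^{d+1}$ points lie in such nodes, so by symmetry this has probability at most $2^{d+1}/n$. With Lemma A.3, this proves the first claim and the bound on $\mathrm{chg}$.

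Subtrees hanging off the common part of the path of $z$ receive identical data in both runs. Hence, if the first difference on this path is at depth $d$, the distance is at most $2^{B-d+2}$. We obtain

$$\mathrm{sens}(\mathrm{GREEDY})\le\sum_{d=0}^B2^{B-d+2}\min\{1,O(2^d\rho)\}.$$

Each term is $O(2^B\rho)$, and the terms with $d>\log_2(1/\rho)$ sum to $O(2^B\rho)$. □

## B LOWER BOUND FOR GREEDY

In this section, we prove Theorem 4.2. Labels and rules take values in $\{\pm1\}$, and a node is named by the string of rule values leading to it. The *mass* of a set is $n$ times its probability.

### B.1 DELETING A COIN

A *coin* is a point of $\mathcal X$ whose label is uniformly random. Fix a coin. Let $\xi$ be the training data with the labels at this coin erased, and let $N$ be the number of erased labels. Let $A$ ignore the order of the data, and let $\Phi(t)$ be its output when the erased labels sum to $t$. For a metric $\delta$ on outputs, define

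$$\Lambda=\sum_t\delta(\Phi(t),\Phi(t+2)),$$

where the sum is over $t\equiv N\pmod 2$ with $|t|,|t+2|\le202\sqrt N$.

**Lemma B.1.** *If $N$ exceeds a universal constant, then*

$$\mathbf E\Big[\frac1n\sum_{i:\,x_i\text{ is the coin}}\delta\big(A(\mathcal L),A(\mathcal L^{(i)})\big)\,\Big|\,\xi\Big]\gtrsim\frac{\sqrt N}n\,\Lambda.$$

*Proof.* Fix one of the $N$ indices $i$ and a term $t$ of $\Lambda$. By the de Moivre–Laplace theorem, the other $N-1$ labels sum to $t+1$ with probability $\gtrsim1/\sqrt N$. In that case $A(\mathcal L^{(i)})$ is fixed, and $A(\mathcal L)$ is $\Phi(t)$ or $\Phi(t+2)$ with equal probability. By the triangle inequality, the expected distance is at least $\delta(\Phi(t),\Phi(t+2))/2$. Now sum over $t$ and $i$. □

### B.2 CONSTRUCTION

Let

$$\ell=\lfloor V/10\rfloor,\quad K=2^{15},\quad D=\min\Big\{B,\Big\lfloor\log_2\frac{\sqrt{n/\ell}}K\Big\rfloor\Big\},\quad a=\frac n{64\cdot2^B},\quad b=\frac n{64\cdot2^D}.$$

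Then $D\ge1$, $D\asymp\min\{B,\log(1/\rho)\}$, $2^D\asymp\min\{2^B,1/\rho\}$, and $b\ge512\sqrt{n\ell}$.

The input space consists of a *frame*, which fixes the shape of the tree, and $\ell$ *lines*, on each of which the tree performs a binary search.

**The frame.** For a string $v$, let $\sigma(v)$ be its last sign, with $\sigma(\emptyset)=+1$. Let $v^*$ be $v$ followed by $-\sigma(v)$. The frame points are the strings $w\in\{\pm1\}^B$, and $w$ has label $\sigma(w)$. Let $[v]$ be the set of frame points with prefix $v$. For $|v|<B$, let $f_v$ equal $-\sigma(v)$ on $[v^*]$ and $\sigma(v)$ on the rest of the frame. Thus $f_v(w)=w_{|v|+1}$ for $w\in[v]$.

Put $g_d=a(3/2)^{B-d}+b\max\{D-d,0\}$, and define

$$m(\emptyset)=g_0,\qquad m(v^*)=g_{|v|},\qquad m(v\sigma(v))=m(v)+g_{|v|}.$$

Give each frame point $w$ mass $m(w)$. By induction from the leaves, the expected sum of the labels in $[v]$ is $\sigma(v)m(v)$. Since $\sum_{j<B}2^jg_j\le5n/64$, the frame has mass $g_0+2\sum_{j<B}2^jg_j\le n/4$. For $|v|=d$, the set $[v^*]$ has mass $2^{-d}\sum_{d\le j<B}2^jg_j\le5a2^{B-d}$.

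**The lines.** For $1\le j\le D$, let

$$\mu_j=K\big(2^{D+1-j}-(3/2)^{D+1-j}\big),\qquad W=\sum_j\mu_j\le2\sqrt{n/\ell}.$$

Each line is a copy of $\mathbb R$. It carries mass of unit density on $[-W,W]$, where the label is the sign of the point, and a coin at $W+1$. The coins share all remaining mass equally, so each has mass between $n/(2\ell)$ and $n/\ell$. For $|v|\le D$, define

$$I_v=\Big[-\sum_{j:\,v_j=-1}\mu_j,\ \sum_{j:\,v_j=+1}\mu_j\Big].$$

**The rules.** Every rule *of kind $v$* equals $f_v$ on the frame.

- For $|v|<D$ and $r\in\{\pm1\}^\ell$, there is a rule of kind $v$ that, on line $k$, equals $+1$ on $I_v$ and $r_k$ elsewhere.
- Let $\mathcal G$ consist of the restrictions of these rules to the union of the lines, together with their negatives. It contains both constants. For $D\le|v|<B$, there is a rule of kind $v$ extending each member of $\mathcal G$.

Intervals have VC dimension at most $2$, as does any family of sets that are pairwise nested or disjoint. VC dimension is subadditive over disjoint domains, and closing a class of dimension $p$ under negation gives dimension at most $2p+1$. Hence $\Omega$ has VC dimension at most $5+(4\ell+1)\le V$.

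### B.3 THE LEARNED TREE

Let $T(v)$ be the sum of the training labels in $[v]$, and let $e_d=\frac a{24}(3/2)^{B-d}$. Call the frame *typical* if $T(\emptyset)$ is within $e_0$ of its mean and every $T(v^*)$ is within $e_{|v|}$ of its mean.

A sum with tolerance $e_d$ has variance at most $16a2^{B-d}$. Since $(3/2)^2>2$, Bernstein's inequality shows that each of these $2^B$ conditions fails with probability at most $2e^{-\gamma a}$, for a universal $\gamma>0$. As $a\ge CB/64$, the frame is typical with probability at least $0.99$.

The *weight* of a line is the number of its training points in $[-W,W]$ plus the absolute value of the label sum at its coin.

**Lemma B.2.** *If the frame is typical and the lines have total weight at most $b$, then GREEDY returns a complete tree of depth $B$ with a rule of kind $v$ at every internal node $v$.*

*Proof.* Since $g_d>e_d$, the sum $T(\emptyset)$ is positive and $T(v^*)$ has sign $-\sigma(v)$. By induction, using $T(v\sigma(v))=T(v)-T(v^*)$, every $T(v)$ is nonzero with sign $\sigma(v)$. In particular, $[v]$ contains at least two training points when $|v|<B$.

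Suppose that the claim holds at the ancestors of a node $v$ of depth $d<B$. Then the frame points at $v$ are exactly those in $[v]$. Maximizing the score of a stump $g$ is the same as maximizing its *correlation* $\sum y\,g(x)$ over the data at $v$.

On the frame, $f_v$ has correlation $|T(v)|+2|T(v^*)|$. A stump that is not equal, as a function, to a rule of kind $v$ acts on $[v]$ as $-f_v$, as a constant, or as $\pm f_u$ for a proper extension $u$ of $v$. Its correlation on the frame is therefore at most $|T(v)|+2(g_{d+1}+e_d)$. Thus, on the frame, $f_v$ wins by at least

$$2(g_d-g_{d+1}-2e_d)=12e_d+2b\cdot1[d<D].$$

If $d<D$, the lines contribute between $-b$ and $b$ to every correlation, so they cannot close this gap. If $d\ge D$, every stump agrees on the lines with some rule of kind $v$, which is then strictly better. In both cases, a rule of kind $v$ is selected. □

Fix a line $k$. For $|v|\le D$, let $\Delta_v$ be the label sum of its training points outside $I_v$, including those at the coin. The intervals grow along each path. Hence, under the hypotheses of Lemma B.2, if the coin reaches $v$, then so does every point of the line outside $I_v$. For $|v|<D$, the sign $r_k$ then contributes $r_k\Delta_v$ to the correlation. So **the coin moves to the child $\mathrm{sign}(\Delta_v)$ whenever $\Delta_v\ne0$.**

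For $w\in\{\pm1\}^D$, let $M_j$ be the number of training points of this line in $I_{w_1\dots w_j}\setminus I_{w_1\dots w_{j-1}}$. These points have label $w_j$, so

$$\Delta_{w_1\dots w_{j-1}}=\Delta_w+\sum_{i\ge j}w_iM_i.\tag{2}$$

Call $w$ *reachable* if $M_j\ge2+\sum_{i>j}M_i$ for every $j$.

**Lemma B.3.** *Each $w$ is reachable with probability at least $0.98$.*

*Proof.* Let $h=D+1-j$. The variable $M_j-\sum_{i>j}M_i$ has mean $K((3/2)^h-1)\ge K(3/2)^h/3$ and variance at most $\sum_{i\ge j}\mu_i\le2K2^h$. By Chebyshev's inequality, it is less than $2$ with probability at most $72(8/9)^h/K$. These probabilities sum to at most $576/K<0.02$. □

### B.4 AVERAGE SENSITIVITY

*Proof of Theorem 4.2.* Apply the notation of Section B.1 to the coin of line $k$. Let $M$ be the number of training points of this line in $[-W,W]$. Let $\mathcal E$ be the event that

- the frame is typical and $N\ge n/(4\ell)$;
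- $M\le100\sqrt{n/\ell}$;
- the other lines have total weight at most $200\sqrt{n\ell}$.

We have $\mathbf EM\le4\sqrt{n/\ell}$, and each line has expected weight at most $5\sqrt{n/\ell}$. Markov's and Chernoff's inequalities give $\Pr[\mathcal E]\ge0.9$. Both $\mathcal E$ and reachability are determined by $\xi$.

Assume $\mathcal E$. For a reachable $w$, let $t_w\equiv N\pmod2$ be the label sum at the coin for which $\Delta_w\in\{0,1\}$. Then $|t_w|\le M+1\le202\sqrt N$. The total weight is at most $401\sqrt{n\ell}\le b$, so Lemma B.2 applies to $\Phi(t_w)$. By (2), $\Delta_{w_1\dots w_{j-1}}$ is nonzero with sign $w_j$ for every $j$. Hence the coin follows the path $w$.

Let $w<w'$ be reachable strings in lexicographic order, and let $v$ be their longest common prefix. The quantity $\Delta_v$ increases with the label sum at the coin. It is negative at $t_w$ and positive at $t_{w'}$, so $t_w<t_{w'}$. Moreover, $\Phi(t_w)$ and $\Phi(t_{w'})$ are complete trees with different rules at $v$, so their distance is at least $2^{B-|v|}$.

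Now consider the pairs of lexicographically consecutive strings in $\{\pm1\}^D$. For each $d<D$, exactly $2^d$ of them have a longest common prefix of length $d$. For each pair, with probability at least $1/2$, both strings are reachable and $\mathcal E$ holds. The intervals $[t_w,t_{w'}]$ of such pairs have disjoint interiors. By the triangle inequality,

$$\mathbf E\big[\Lambda\,1[\mathcal E]\big]\ge\tfrac12D2^B\ \text{ for }\delta=d_{\mathrm{DT}},\qquad \mathbf E\big[\Lambda\,1[\mathcal E]\big]\ge\tfrac12(2^D-1)\ \text{ for the discrete metric}.$$

Apply Lemma B.1 and sum over the $\ell$ coins. This multiplies both bounds by a factor $\gtrsim\ell\sqrt{n/\ell}/n\asymp\rho$, which proves the theorem. □

## C LOWER BOUND FOR OPTIMAL

In this section, we prove Theorem 5.2. Labels and rules take values in $\{0,1\}$, and $\|v\|$ denotes the parity of a bit string $v$. When using Lemma B.1, we count the two labels as $\pm1$.

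### C.1 CONSTRUCTION

For each string $v$ with $|v|<B$, there are rules $\omega_{v,r}$ *of kind $v$*. Here $r=(r_0,r_1)\in\{0,1\}^2$ if $|v|<B-1$, and $r\in\{0,1\}^\ell$ if $|v|=B-1$. Every point has an *address*. Apart from the exceptions below, $\omega_{v,r}(x)=1$ exactly when $v1$ is a prefix of the address of $x$.

- **Anchors.** For each $w\in\{0,1\}^B$, there is a point with address $w$ and label $\|w\|$.
- **Coins.** For $|u|=B-1$ and $1\le k\le\ell$, there is a coin with address $u$. On it, $\omega_{u,r}=r_k$.
- **Checks.** For each $u=v\beta$ with $\beta\in\{0,1\}$ and $|u|\le B-1$, and each $p\in\{0,1\}$, there is a point with address $v\bar\beta1$ and label $\|u\|$, where $\bar\beta=1-\beta$. On it, $\omega_{v,r}$ equals $\beta$ if $r_\beta=p$ and $\bar\beta$ otherwise, and $\omega_{u,r'}=\|r'\|\oplus p$.

Half of the probability is uniform on the anchors and checks, of which there are at most $3\cdot2^B$. The other half is uniform on the $m=2^{B-1}\ell$ coins.

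Each rule differs on at most $q=\ell+6$ points from a member of a family of pairwise nested or disjoint sets. On $j\ge q$ points, the rules therefore produce at most $(j+1)^2(ej/q)^q$ patterns. The VC dimension is thus $O(\ell)$, and we choose $\ell\asymp V$ so that it is at most $V$.

Call a tree *regular* if it is complete of depth $B$, has a rule of kind $v$ at each internal node $v$, and has label $\|w\|$ at each leaf $w$.

**Lemma C.1.** *A tree of depth at most $B$ classifies all anchors correctly if and only if it is regular.*

*Proof.* A regular tree sends anchor $w$ to leaf $w$, so it classifies all anchors correctly.

Conversely, suppose that all anchors are classified correctly. The anchors $v00\cdots0$ and $v10\cdots0$ have different labels, and only rules of kind $v$ separate them. Hence both reach a node of kind $v$. There are $2^B-1$ kinds, so the tree is complete and uses each kind exactly once.

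Suppose that all nodes of depth less than $d$ have their own kinds, and let $u$ be the kind at a node $v$ of depth $d$. Then $|u|\ge d$. The two anchors of $u$ reach $v$, so $v\preceq u$. The subtree at $v1$ has $2^{B-d-1}-1$ internal nodes. Both anchors of each of their kinds have prefix $u1$, so each of these kinds extends $u1$. Only $2^{B-|u|-1}-1$ kinds do so, and hence $u=v$. By induction, every node has its own kind, and the anchors then force the leaf labels. □

Call a regular tree *consistent* if $r_\beta=\|r'\|$ whenever a node $v$ has rule $\omega_{v,r}$ and its child $v\beta$ has rule $\omega_{v\beta,r'}$.

**Lemma C.2.** *A regular tree classifies all checks correctly if and only if it is consistent. Every labeling of the coins is predicted by exactly one consistent tree. Changing the label of one coin changes the root of this tree.*

*Proof.* The check for $u=v\beta$ and $p$ reaches $v$. If $r_\beta\ne p$, it continues to the leaf $v\bar\beta10\cdots0$, whose label is $\|u\|$. If $r_\beta=p$, it passes through $u$ and ends at a leaf with label $\|u\|\oplus\|r'\|\oplus r_\beta$. Thus both checks of $u$ are classified correctly exactly when $r_\beta=\|r'\|$.

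The prediction on coin $(u,k)$ is $\|u\|\oplus r_k$, where $\omega_{u,r}$ is the rule at $u$. A labeling of the coins therefore determines the rules at depth $B-1$, and consistency determines all the others. By induction, the parity $\|r\|$ at the root equals the parity of all the bits $r_k$ at depth $B-1$. Changing one coin label changes this parity. Rules of the same kind with different $r$ differ on a check or a coin, so the root changes. □

### C.2 AVERAGE SENSITIVITY

*Proof of Theorem 5.2.* Fix a coin. Since $n\ge C2^B(B+V)$, with probability at least $0.9$ every anchor and check occurs in the sample and this coin occurs $N\ge n/(4m)$ times. Assume this event, which is determined by $\xi$.

By Lemmas C.1 and C.2, some tree predicts a majority label at every point of $\mathcal X$. The optimal trees are therefore exactly the consistent trees that predict a majority label at every coin.

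Order the consistent trees lexicographically by their coin labelings, and place them before all other trees. Then OPTIMAL predicts $0$ at each tied coin. Choose $t_-\in\{-2,-1\}$ and $t_+\in\{1,2\}$ with the parity of $N$. The trees $\Phi(t_-)$ and $\Phi(t_+)$ disagree on exactly one coin, so they have different roots. Thus $\Lambda\ge2^B$ for $d_{\mathrm{DT}}$, and $\Lambda\ge1$ for the discrete metric.

Apply Lemma B.1 and sum over the $m$ coins. This multiplies both bounds by a factor

$$\gtrsim m\cdot\frac{\sqrt{n/m}}n=\sqrt{m/n}\asymp2^{B/2}\rho,$$

which proves the first claim.

For the second claim, let $A$ always return an optimal tree. Since $d_{\mathrm{EM}}$ is jointly convex, shuffling the input first does not increase $\mathrm{sens}(A)$. We may therefore assume that the output distribution ignores the order of the data, and apply Lemma B.1 with $\delta=d_{\mathrm{EM}}$.

Each coin is tied with probability $O(\sqrt{m/n})$. If $n\ge C(2^BV)^3$, then with probability at least $0.8$ the event above holds and none of the other coins is tied. In that case, the optimal tree is unique at both $t_-$ and $t_+$, and the two trees have different roots. Hence $\Lambda\ge2^B$ again, and the same summation gives $\mathrm{sens}(A)\gtrsim2^{3B/2}\rho$. □
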